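\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newcommand{\R}{\mathbb R}
\newcommand{\Pd}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}

\begin{document}

\title{\textbf{Identifiability of the Gaussian Random Functional Dynamic Spatio-Temporal Model from Two Sites and Two Time Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya is a state space model whose observational and evolutionary functions are both Gaussian processes. With squared exponential kernels and $n$ sites it has $n+14$ parameters. Four of them were known to be identifiable when all the others are fixed, and it was conjectured that fixing four particular parameters identifies the rest. We determine exactly what is identifiable. Observations at two or more sites and two or more times determine all the parameters up to an affine change of the latent state, and neither number can be reduced. The conjecture is therefore false as stated, but it becomes true once the origin and the orientation of the state are fixed. No parametric form is needed: the kernels of the two random functions may be arbitrary unknown covariance functions that decrease to zero, and the three spatial correlation matrices may be arbitrary. We also describe precisely what a single time point identifies. The proofs use the growth of the moment generating function of the observations.
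\end{abstract}

\section{Introduction}

Spatial time series from environmental monitoring are often described through a latent field whose dynamics are nonlinear and of unknown form. Guha and Bhattacharya \cite{GB} proposed to draw both the evolutionary function $g$ and the observational function $f$ from Gaussian processes. In their model, the GRFDSTM, five random objects act on every observation: the initial field, the two functions and two spatial noise fields. None of them is observed. Before the fitted parameters can be interpreted, one has to know whether the distribution of the data tells these five sources of variation apart.

The available answer is Theorem 4.2 of \cite{GB}. It assumes squared exponential kernels, fixes $n+10$ of the $n+14$ parameters, and identifies the other four on designs with at least three sites. The fixed parameters include the variances and the length scales of both random functions, so the theorem says nothing about the nonlinear part of the model. Its authors conjectured that four fixed parameters would be enough, and left the question open.

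This article settles the question. Our main result, Theorem \ref{thm:main}, says that on every design with at least two sites and two times, the location and the scale of the latent state are the only things that cannot be identified. The single exception is a purely linear model with constant initial mean observed at exactly two times. The result is nonparametric: two unknown kernels are recovered from the law of four real random variables. Theorem \ref{thm:one} gives the corresponding exact statement for one time point.

Section \ref{sec:existing} reviews earlier work. Section \ref{sec:model} specifies the model and develops the distributional properties that we need, and Section \ref{sec:ident} contains the identifiability theorems. All proofs are collected in the Appendix.

\section{Existing Approaches to Identifiability}
\label{sec:existing}

The closest result is that of \cite{GB}. There each of the five kernels has the form $\sigma^2e^{-\lambda\|\cdot\|^2}$, the two random functions have linear means $\beta_{0f}+\beta_{1f}x$ and $\beta_{0g}+\beta_{1g}x$, and the initial field has mean vector $\mu$. Their Theorem 4.2 treats
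\begin{equation}
\label{eq:fixed}
\lambda_f,\ \lambda_g,\ \sigma_f^2,\ \sigma_g^2,\ \lambda_0,\ \sigma_0^2,\ \lambda_\eta,\ \sigma_\eta^2,\ \beta_{0f},\ \beta_{1f},\ \mu
\end{equation}
as known, and identifies $\beta_{0g},\beta_{1g},\sigma_\epsilon^2,\lambda_\epsilon$ from means and covariances at the first time point. It requires nonzero slopes and variances, $\lambda_0\ne\lambda_\epsilon$, three distinct distances between sites and a nonconstant $\mu$. The conjecture that follows it is that fixing $\sigma_0^2,\lambda_0,\lambda_f,\lambda_g$ suffices. We know of no later progress on it.

Purely temporal Gaussian process state space models were studied in \cite{Frigola,Ghosh}. In that literature, weak identifiability is commonly handled by making the observational function known or parametric; see \cite{Failenschmid} for a recent account. Identifiability of kernel parameters has been investigated for Gaussian processes whose inputs are observed \cite{KimLee,Chen,Qaqish}. The data are then Gaussian, and the problem concerns the covariance function alone. For compositions of Gaussian processes, \cite{Lu} computed second and fourth moments, while \cite{Dunlop,Kozdoba} studied the limit of large depth through the recursion for the difference between two trajectories. We use the same reduction to differences in Section \ref{sec:twosite}.

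General results on mixtures and deconvolution do not cover the GRFDSTM. Its observations form a continuous Gaussian mixture in which both the mean and the covariance vary. Such mixtures can fail to be identifiable even when the mixing measure is carried by a smooth curve \cite{Nguyen}. The theory of deconvolution with unknown noise \cite{Gassiat} requires a signal whose Laplace transform has order of growth less than two, whereas here the order is exactly two. We do borrow the idea of separating components by the growth of a transform, which goes back at least to Teicher \cite{Teicher}.

\section{The Model and the Distribution of the Observations}
\label{sec:model}

Fix distinct sites $\mathbf s_1,\dots,\mathbf s_n$. Let $X_{ti}$ and $Y_{ti}$ be the state and the observation at time $t$ and site $\mathbf s_i$, and let $X_t,Y_t\in\R^n$ be the corresponding vectors. The GRFDSTM is
\begin{equation}
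\label{eq:model}
Y_{ti}=f(X_{ti})+\epsilon_{ti},\qquad X_{ti}=g(X_{t-1,i})+\eta_{ti},\qquad t=1,\dots,T,
\end{equation}
with $X_0\sim N(\mu,\Sigma_0)$, $\eta_t\sim N(0,\Sigma_\eta)$ and $\epsilon_t\sim N(0,\Sigma_\epsilon)$. The functions $f$ and $g$ are Gaussian processes on $\R$ with continuous paths, means $\beta_{0f}+\beta_{1f}x$ and $\beta_{0g}+\beta_{1g}x$, and covariances $c_f(x-x')$ and $c_g(x-x')$. All these objects are independent, and the same $f$ and $g$ act at every site and time.

Let $\mathcal K$ be the class of covariance functions $c$ of stationary Gaussian processes on $\R$ with continuous paths such that $c$ is nonincreasing on $[0,\infty)$ and tends to zero at infinity. Its members are even, continuous and nonnegative. It contains the exponential, powered exponential, squared exponential, Mat\'ern and Cauchy kernels, their finite sums, and the zero function. Let $\mathcal C_n$ be the class of positive definite $n\times n$ matrices with constant diagonal. The parameter space $\Theta$ consists of all
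\[
\theta=(\beta_{0f},\beta_{1f},\beta_{0g},\beta_{1g},\mu,\Sigma_0,\Sigma_\eta,\Sigma_\epsilon,c_f,c_g)
\]
with $\beta_{1f}\beta_{1g}\neq0$, $\mu\in\R^n$, $\Sigma_0,\Sigma_\eta,\Sigma_\epsilon\in\mathcal C_n$ and $c_f,c_g\in\mathcal K$. We write $\sigma_0^2,\sigma_\eta^2,\sigma_\epsilon^2$ for the three diagonal values, and put $\sigma_f^2=c_f(0)$ and $\sigma_g^2=c_g(0)$. If some sites or some final times are discarded, what remains is a model of the same form, with the corresponding subvectors and submatrices.

\subsection{Affine Changes of the State}

For $\alpha\ne0$ and $h\in\R$, let $\theta^{\alpha,h}$ be obtained from $\theta$ by the substitutions
\begin{equation}
\label{eq:action}
\begin{gathered}
\beta_{0f}\mapsto\beta_{0f}-\beta_{1f}h/\alpha,\qquad \beta_{1f}\mapsto\beta_{1f}/\alpha,\qquad
\beta_{0g}\mapsto\alpha\beta_{0g}+(1-\beta_{1g})h,\qquad \mu\mapsto\alpha\mu+h\one,\\
\Sigma_0\mapsto\alpha^2\Sigma_0,\qquad\Sigma_\eta\mapsto\alpha^2\Sigma_\eta,\qquad
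c_f\mapsto c_f(\cdot/\alpha),\qquad c_g\mapsto\alpha^2c_g(\cdot/\alpha),
\end{gathered}
\end{equation}
with $\beta_{1g}$ and $\Sigma_\epsilon$ unchanged. Here $\one$ is the vector of ones. This is an action of the affine group of $\R$ on $\Theta$. We call $\theta$ \emph{normalized} if $\beta_{0f}=0$ and $\beta_{1f}=1$.

\begin{proposition}
\label{prop:affine}
The parameters $\theta$ and $\theta^{\alpha,h}$ give the same law to $(Y_1,\dots,Y_T)$. Every orbit contains exactly one normalized parameter.
\end{proposition}

The case $h=0$ with squared exponential kernels is Proposition 4.1 of \cite{GB}. For the rest of this section $\theta$ is normalized, and we abbreviate
\[
a=\beta_{0g},\qquad b=\beta_{1g},\qquad Q=\Sigma_\eta+\sigma_g^2\Id,\qquad P=b^2\Sigma_0+Q,\qquad R=\Sigma_\epsilon+\sigma_f^2\Id.
\]
We say that a law \emph{determines} a quantity if all normalized parameters that produce this law give the quantity the same value.

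\subsection{The Moment Generating Function}

Put $m_0=\mu$ and $m_t=a\one+bm_{t-1}$. For a path $x=(x_0,\dots,x_T)$ define the residual $z=z(x)$ by
\[
z_0=x_0-\mu,\qquad z_t=x_t-a\one-bx_{t-1}\quad(t\ge1).
\]
Let $H=H(x)=\operatorname{diag}(\Sigma_0,K(x))$, where $K(x)$ is the $nT\times nT$ matrix
\[
K(x)_{(t,i),(t',j)}=(\Sigma_\eta)_{ij}1\{t=t'\}+c_g(x_{t-1,i}-x_{t'-1,j}),\qquad t,t'\ge1.
\]
With $u=(u_1,\dots,u_T)\in\R^{nT}$ we associate $v=(v_0,\dots,v_T)$, given by $v_T=u_T$, $v_t=u_t+bv_{t+1}$ for $1\le t<T$, and $v_0=bv_1$. Set
\begin{align*}
A(u)&=v_1'Pv_1+\sum_{t\ge2}v_t'Qv_t+\sum_{t\ge1}u_t'Ru_t,\\
S_u(x)&=\sum\big[u_{ti}u_{t'j}\,c_f(x_{ti}-x_{t'j})+v_{ti}v_{t'j}\,c_g(x_{t-1,i}-x_{t'-1,j})\big].
\end{align*}
The last sum runs over unordered pairs of distinct indices $(t,i),(t',j)$ with $t,t'\ge1$. We write $\phi(\cdot;\Sigma)$ for the $N(0,\Sigma)$ density.

\begin{lemma}
\label{lem:mgf}
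The function $M(u)=E\exp(\sum_tu_t'Y_t)$ is finite everywhere, and
\begin{equation}
\label{eq:mgf}
M(u)=\exp\Big\{\sum_{t\ge1}u_t'm_t+\tfrac12A(u)\Big\}\Psi(u),\qquad
\Psi(u)=\int e^{S_u(x)}\phi\big(z(x)-H(x)v;H(x)\big)\,dx.
\end{equation}
\end{lemma}

The first factor belongs to the linear model in which the centered parts of $f$ and $g$ are replaced by white noise. The factor $\Psi$ records the interaction between states that are close to each other. A pair of states attracts when its coefficient in $S_u$ is positive and repels when it is negative. By choosing $u$ we can control which pairs do which.

\subsection{Growth in Three Families of Directions}

Let $n=T=2$ and write $u=(u_{11},u_{12};u_{21},u_{22})$. Let $p,q,r$ be the diagonal entries of $P,Q,R$, and let $p_*,q_*,r_*$ be their off-diagonal entries. Put
\[
\bar p=p+p_*+\sigma_g^2,\qquad\bar q=q+q_*+\sigma_g^2,\qquad\bar r=r+r_*+\sigma_f^2.
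\]
Let $\underline\Lambda(u)$ and $\overline\Lambda(u)$ be the lower and upper limits of $\rho^{-2}\log M(\rho u)$ as $\rho\to\infty$. We write $\Lambda(u)$ when they agree.

\begin{proposition}
\label{prop:growth}
For all sufficiently small $\delta>0$ the following hold.

(a) $\Lambda(1,0;-\delta,0)=\frac12\big[p(1-b\delta)^2+q\delta^2+r(1+\delta^2)\big]$.

(b) $\Lambda(1,1;-\delta,-\delta)=\bar p(1-b\delta)^2+\bar q\delta^2+\bar r(1+\delta^2)$.

(c) Both $\underline\Lambda(1,0;0,-\delta)$ and $\overline\Lambda(1,0;0,-\delta)$ equal $\frac12(p+r)-bp_*\delta+O(\delta^2)$ as $\delta\downarrow0$.

\noindent Consequently the law of $(Y_1,Y_2)$ determines
\begin{equation}
\label{eq:seven}
p+r,\quad bp,\quad b^2p+q+r,\qquad\bar p+\bar r,\quad b\bar p,\quad b^2\bar p+\bar q+\bar r,\qquad bp_*.
\end{equation}
\end{proposition}

In (a) and (c) the states are driven apart, so the random functions behave like white noise. In (b) the two sites are held together at each time, and they see the same values of $f$ and $g$. Comparing the two regimes separates the random functions from the noise fields.

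\subsection{Two Sites at a Single Time}
\label{sec:twosite}

The growth rates above involve the kernels only through their values at zero. To recover the shapes of the kernels we take $n=2$ and $T=1$, where \eqref{eq:mgf} has a more precise form. For $\bullet\in\{0,\eta,\epsilon\}$ let $\gamma_\bullet=\sigma_\bullet^2-(\Sigma_\bullet)_{12}>0$, and put
\[
\kappa_0=b^2\gamma_0,\qquad\kappa_1=\kappa_0+\gamma_\eta,\qquad\nu=m_{11}-m_{12},\qquad k(x)=c_g(x/b).
\]
Note that $0<\kappa_0<\kappa_1$ and $k\in\mathcal K$. For $d\in\R$, let $\Pd_d$ be the law of a pair $(U,V)$ with
\begin{equation}
\label{eq:Pd}
U\sim N(\nu+\kappa_0d,\,2\kappa_0),\qquad V\mid U\sim N\big(U+\tau(U)d,\,2\tau(U)\big),\qquad\tau(U)=\gamma_\eta+\sigma_g^2-k(U),
\end{equation}
and let $W=k(U)+c_f(V)$. For $c\in\mathcal K$ and $0<w<c(0)$, let $c^{-1}(w)=\sup\{x:c(x)>w\}$. Thus $c(x)>w$ if and only if $|x|<c^{-1}(w)$.

\begin{proposition}
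\label{prop:twosite}
(a) The law of $(Y_{11},Y_{12})$ determines $m_1$, $p+r$, $p_*+r_*$ and, for every $d$, the law of $W$ under $\Pd_d$.

(b) If $0<w<\sigma_g^2$, then $\log\Pd_d(W>w)=-\kappa_0d^2/4+O(d)$ as $d\to+\infty$. If moreover $k^{-1}$ is continuous at $w$, then
\[
\log\Pd_d(W>w)=-\frac{\kappa_0d^2}4+\big(k^{-1}(w)-\nu\big)\frac d2+o(d).
\]

(c) If $0<w<\sigma_f^2$, then as $d\to+\infty$,
\[
\log\Pd_d(W>\sigma_g^2+w)=-\frac{\kappa_1d^2}4+\big(c_f^{-1}(w)-\nu\big)\frac d2+o(d).
\]
\end{proposition}

Although $W$ is a sum of contributions from the two kernels, these contributions become rare at different rates, because the noise $\eta$ enters between $g$ and $f$. The low levels of $W$ then reveal $c_g$, and the high levels reveal $c_f$. Neither smoothness nor a rate of decay is required of the kernels.

\begin{corollary}
\label{cor:kernels}
Let $\theta$ and $\tilde\theta$ be normalized and give the same law to $(Y_{11},Y_{12})$. Suppose that $c_g$ and $\tilde c_g$ are both zero or both nonzero. Then $c_f=\tilde c_f$ and $k=\tilde k$. In addition, $\kappa_0=\tilde\kappa_0$ if $c_g\ne0$, and $\kappa_1=\tilde\kappa_1$ if $c_f\neq0$.
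\end{corollary}

\section{Identifiability of the Model}
\label{sec:ident}

Say that $\theta\in\Theta$ is \emph{identifiable up to affine change} if every $\tilde\theta\in\Theta$ giving the same law to $(Y_1,\dots,Y_T)$ has the form $\theta^{\alpha,h}$. By Proposition \ref{prop:affine}, nothing stronger is possible.

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $T\ge2$. Every $\theta\in\Theta$ is identifiable up to affine change, except when
\begin{equation}
\label{eq:exception}
T=2,\qquad c_f=c_g=0\qquad\text{and}\qquad\mu\text{ is a multiple of }\one.
\end{equation}
If \eqref{eq:exception} holds, then $\theta$ is not identifiable up to affine change.
\end{theorem}

The theorem holds at every parameter value, and it places no condition on the geometry of the sites. It includes the cases in which only one of $f$ and $g$ is nonlinear, and it is not assumed known which one this is. Any amount of nonlinearity removes the ambiguity \eqref{eq:exception} of the linear model. Since the kernels are recovered as functions, so are any shape parameters that they determine, such as the Mat\'ern smoothness.

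We next describe what survives when there is only one time point. Let $\Gamma_\bullet=\sigma_\bullet^2\one\one'-\Sigma_\bullet$ be the three semivariogram matrices.

\begin{theorem}
\label{thm:one}
Let $n\ge2$ and $T=1$. Two normalized parameters, each with $c_f\ne0$ and $c_g\ne0$, give the same law to $Y_1$ if and only if they give the same values to
\begin{equation}
\label{eq:list}
a\one+b\mu,\qquad c_f,\qquad c_g(\cdot/b),\qquad b^2\Gamma_0,\qquad\Gamma_\eta,\qquad\Gamma_\epsilon,\qquad b^2\sigma_0^2+\sigma_\eta^2+\sigma_\epsilon^2.
\end{equation}
\end{theorem}

Finally we return to the setting of \cite{GB}. By the \emph{squared exponential model} we mean the subset of $\Theta$ on which $c_\bullet(x)=\sigma_\bullet^2e^{-\lambda_\bullet x^2}$ for $\bullet\in\{f,g\}$ and $(\Sigma_\bullet)_{ij}=\sigma_\bullet^2e^{-\lambda_\bullet\|\mathbf s_i-\mathbf s_j\|^2}$ for $\bullet\in\{0,\eta,\epsilon\}$, with all $\sigma_\bullet^2$ and $\lambda_\bullet$ positive. It is parametrized by $n+14$ real numbers.

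\begin{corollary}
\label{cor:se}
The following hold in the squared exponential model.

(a) If $n\ge2$ and $T\ge2$, fixing $\beta_{0f}$ and $\beta_{1f}$ makes all the other $n+12$ parameters identifiable. Instead of $\beta_{1f}$, one may fix its sign together with any one of $\sigma_0^2,\lambda_f,\lambda_g$.

(b) If $n=1$ or $T=1$, fixing $\beta_{0f}$ and $\beta_{1f}$ never makes all the other parameters identifiable.

(c) Fixing only $\sigma_0^2,\lambda_0,\lambda_f,\lambda_g$ does not give identifiability on any design.

(d) If the parameters \eqref{eq:fixed} are fixed, $T\ge1$ and $\mu$ is nonconstant, then $\beta_{0g},\beta_{1g},\sigma_\epsilon^2,\lambda_\epsilon$ are identifiable.
\end{corollary}

Part (c) disproves the conjecture of \cite{GB} in its literal form. Part (a) proves it once $\beta_{0f}$ and the sign of $\beta_{1f}$ are fixed, and shows that three of the four proposed restrictions are then unnecessary. Part (b) shows that the design condition is sharp. Part (d) is Theorem 4.2 of \cite{GB}, with two sites in place of three and without the conditions on distances and on $\lambda_0,\lambda_\epsilon$.

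\section{Discussion and Concluding Remarks}

The results suggest fitting the GRFDSTM with $\beta_{0f}=0$ and $\beta_{1f}=1$, which puts the state on the scale of the data. This loses no distribution of the observations, and it allows $\lambda_f$ and $\lambda_g$ to be treated as unknown. Without such a constraint the invariance remains in the likelihood. For example, under independent centered Gaussian priors on the four $\beta$'s and on $\mu$, the reflection $(\alpha,h)=(-1,0)$ makes the exact posterior of $\beta_{1f}$ symmetric about zero.

As in \cite{GB}, identifiability here is a property of the law of the observations with $f$ and $g$ integrated out. Our arguments use the far tails of that law. They give no rate of estimation, and they do not imply consistency from a single realization of the field. We also leave open the cases of oscillating kernels, of vanishing slopes $\beta_{1f}$ or $\beta_{1g}$, and of a multivariate state.

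\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:affine}]
Put $\hat X_t=\alpha X_t+h\one$, $\hat\eta_t=\alpha\eta_t$, $\hat f(x)=f((x-h)/\alpha)$ and $\hat g(x)=\alpha g((x-h)/\alpha)+h$. These satisfy \eqref{eq:model} with the same $Y$ and $\epsilon$, and their parameters are those in \eqref{eq:action}. The first two substitutions in \eqref{eq:action} show that $\theta^{\alpha,h}$ is normalized exactly when $(\alpha,h)=(\beta_{1f},\beta_{0f})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Given $g$, the path $X$ has density $\phi(z_0;\Sigma_0)\prod_t\phi(x_t-g(x_{t-1});\Sigma_\eta)$, with $g$ applied coordinatewise. For fixed $x$ the values $g(x_{t-1,i})$ are jointly Gaussian. Averaging over $g$ is therefore a Gaussian convolution, and $X$ has density $\phi(z(x);H(x))$. This is Theorem 3.2 of \cite{GB}.

Given $X=x$, the observations are Gaussian with means $x_{ti}$ and covariances $(\Sigma_\epsilon)_{ij}1\{t=t'\}+c_f(x_{ti}-x_{t'j})$. Let $G(x)$ be this covariance matrix. Since $x_t-m_t=z_t+b(x_{t-1}-m_{t-1})$ for $t\ge1$, we have $\sum_{t\ge1}u_t'(x_t-m_t)=v'z$. Hence
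\[
M(u)=e^{\sum_tu_t'm_t}\int e^{v'z+u'G(x)u/2}\,\phi(z;H)\,dx.
\]
Now use the pointwise identities
\[
e^{v'z}\phi(z;H)=e^{v'Hv/2}\phi(z-Hv;H),\qquad \tfrac12u'G(x)u+\tfrac12v'H(x)v=\tfrac12A(u)+S_u(x).
\]
This gives \eqref{eq:mgf}.

The kernel part of $K(x)$ is bounded and nonnegative definite, so there is $L\ge1$ such that the eigenvalues of $H(x)$ lie in $[1/L,L]$ for all $x$. The map $x\mapsto z$ is affine with unit Jacobian, and $|z-\rho Hv|\ge(|z|-L\rho|v|)_+$. Bounding the density by $C\exp(-|z-\rho Hv|^2/(2L))$ and splitting the exponent into two equal parts, we obtain, for fixed $u$ and all $\rho\ge1$ and $\zeta\ge0$,
\begin{equation}
\label{eq:poly}
\int_{|z-\rho Hv|\ge\zeta\rho}\phi(z-\rho Hv;H)\,dx\le C_u\,\rho^{n(T+1)}e^{-\zeta^2\rho^2/(4L)}.
\end{equation}
As $S_u$ is bounded, $M(u)$ is finite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
Let $\underline\psi(u)$ and $\overline\psi(u)$ be the lower and upper limits of $\rho^{-2}\log\Psi(\rho u)$. By \eqref{eq:mgf}, $\underline\Lambda=A/2+\underline\psi$ and $\overline\Lambda=A/2+\overline\psi$. Since $S_{\rho u}=\rho^2S_u$, inequality \eqref{eq:poly} with $\zeta=0$ gives
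\begin{equation}
\label{eq:upper}
\overline\psi(u)\le\sup_xS_u(x).
\end{equation}

For a lower bound fix $\xi\in\R^6$, and let $B\xi=(\xi_0,\xi_1-b\xi_0,\xi_2-b\xi_1)$. Define $H_\xi$ and $S_{u,\xi}$ from $H(x)$ and $S_u(x)$ by replacing each kernel value $c(x_{ti}-x_{t'j})$ with $c(0)1\{\xi_{ti}=\xi_{t'j}\}$. The kernels are continuous at zero and vanish at infinity. Therefore, uniformly on the ball with center $\rho\xi$ and radius $1/\rho$,
\[
H(x)\to H_\xi,\qquad S_u(x)\to S_{u,\xi},\qquad z(x)/\rho\to B\xi.
\]
Integrating over this ball, whose volume is of order $\rho^{-6}$, yields
\begin{equation}
\label{eq:lower}
\underline\psi(u)\ge S_{u,\xi}-\tfrac12(B\xi-H_\xi v)'H_\xi^{-1}(B\xi-H_\xi v).
\end{equation}
On the dense set of $\xi$ with six distinct coordinates, $S_{u,\xi}=0$ and $H_\xi=\operatorname{diag}(\Sigma_0,Q,Q)$. As $B$ is invertible, the quadratic term can be made arbitrarily small. Thus
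\begin{equation}
\label{eq:free}
\underline\psi(u)\ge0\qquad\text{for every }u.
\end{equation}
From now on suppose that $|b|\delta\le1/2$.

Part (a). Here $v_1=(1-b\delta,0)$ and $v_2=(-\delta,0)$. The only nonzero coefficients in $S_u$ are $-\delta$ and $-\delta(1-b\delta)$, so $S_u\le0$. By \eqref{eq:upper} and \eqref{eq:free}, $\Lambda(u)=A(u)/2$, which is the stated expression.

Part (b). Here $v_1=(1-b\delta)\one$ and $v_2=-\delta\one$. Pairs at different times have negative coefficients. Hence
\[
S_u(x)\le S^*:=\sigma_f^2(1+\delta^2)+\sigma_g^2\big((1-b\delta)^2+\delta^2\big).
\]
Let $\mathcal E=\{\xi:\xi_{t1}=\xi_{t2}\text{ for }t=0,1,2\}$. On the dense subset of $\mathcal E$ where the three common values are distinct, $S_{u,\xi}=S^*$ and
\[
H_\xi=\operatorname{diag}(\Sigma_0,\ \Sigma_\eta+\sigma_g^2\one\one',\ \Sigma_\eta+\sigma_g^2\one\one').
\]
Each block has $\one$ as an eigenvector, so $H_\xi v\in\mathcal E$. Since $B$ maps $\mathcal E$ onto itself, the quadratic term in \eqref{eq:lower} can again be made arbitrarily small. Therefore $\Lambda(u)=A(u)/2+S^*$. This is the stated expression, because
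\[
A(u)/2=(p+p_*)(1-b\delta)^2+(q+q_*)\delta^2+(r+r_*)(1+\delta^2).
\]

Part (c). Here $v_1=(1,-b\delta)$ and $v_2=(0,-\delta)$, so $A(u)/2=\frac12(p+r)-bp_*\delta+O(\delta^2)$. In view of \eqref{eq:free}, it suffices to prove that $\overline\psi(u)\le|b|\sigma_g^2\delta^2$ for small $\delta$. The only coefficients in $S_u$ that can be positive are $v_{11}v_{12}=-b\delta$ and $v_{12}v_{22}=b\delta^2$. Thus
\[
S_u(x)\le|b|\delta\,c_g(x_{01}-x_{02})+|b|\sigma_g^2\delta^2.
\]
The function $\phi(z-\rho Hv;H)$ is the product of $\phi(z_0-\rho\Sigma_0v_0;\Sigma_0)$ and a second factor. As in \eqref{eq:poly}, the integral of the second factor over $(x_1,x_2)$ is $O(\rho^4)$, uniformly in $x_0$. Hence
\[
\Psi(\rho u)\le C\rho^4e^{|b|\sigma_g^2\delta^2\rho^2}\,E\,e^{|b|\delta\rho^2c_g(D)},\qquad
D\sim N\big(\mu_1-\mu_2+\rho b\gamma_0(1+b\delta),\,2\gamma_0\big).
\]
The event $|D|<\rho|b|\gamma_0/4$ has probability at most $\exp(-b^2\gamma_0\rho^2/64+O(\rho))$. If $|b|\delta\sigma_g^2<b^2\gamma_0/64$, its contribution to the expectation tends to zero. Outside this event $c_g(D)\le c_g(\rho|b|\gamma_0/4)\to0$. So the expectation is $e^{o(\rho^2)}$, as required.

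The quantities \eqref{eq:seven} are obtained from the coefficients of $1,\delta,\delta^2$ in (a) and (b), and from the coefficient of $\delta$ in (c).
\end{proof}

The next proof uses two standard facts about Gaussian processes.

\begin{result}[Sudakov minoration; {\cite[Theorem 3.18]{LT}}]
\label{res:sudakov}
There is a universal $C_0>0$ such that $E\max_iZ_i\ge C_0\,\varrho\sqrt{\log N}$ whenever $Z_1,\dots,Z_N$ are centered and jointly Gaussian with $E(Z_i-Z_j)^2\ge\varrho^2$ for all $i\ne j$.
\end{result}

\begin{result}[{\cite[Theorem 2.1.1]{AT}}]
\label{res:sup}
If a centered Gaussian process $Z$ has continuous paths on $[0,1]$, then $E\sup_{[0,1]}|Z|<\infty$.
\end{result}

They imply a classical necessary condition for sample continuity (compare \cite{MS}). We include the short argument.

\begin{lemma}
\label{lem:modulus}
If $c\in\mathcal K$, then $(c(0)-c(x))\log(1/x)\to0$ as $x\downarrow0$.
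\end{lemma}

\begin{proof}
Let $Z$ be a centered continuous Gaussian process with covariance $c$. Fix $0<h\le1$, and apply Result \ref{res:sudakov} to the variables $Z(jx)-Z(0)$ for $0\le j\le\lfloor h/x\rfloor$. By monotonicity we may take $\varrho^2=2(c(0)-c(x))$. This gives
\[
\limsup_{x\downarrow0}\,2C_0^2\,(c(0)-c(x))\log(1/x)\le\Big(E\sup_{0\le y\le h}(Z(y)-Z(0))\Big)^2.
\]
The right side tends to zero with $h$, by Result \ref{res:sup} and dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:twosite}]
Part (a). When $T=1$ we have $v_1=u$, and $K$ depends only on $x_0$. So $\phi(z-Hv;H)$ is a probability density, namely that of
\begin{equation}
\label{eq:tilted}
x_0\sim N(\mu+b\Sigma_0u,\Sigma_0),\qquad x_1\mid x_0\sim N\big(a\one+bx_0+K(x_0)u,\,K(x_0)\big).
\end{equation}
This holds for every $n$. Now let $n=2$ and $u=(s+d,s)$. Under \eqref{eq:tilted}, the pair $U=b(x_{01}-x_{02})$, $V=x_{11}-x_{12}$ has the law $\Pd_d$, whatever the value of $s$. Also $S_u=s(s+d)W$. Writing $\mathbb E_d$ for expectation under $\Pd_d$, we get from \eqref{eq:mgf}
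\begin{equation}
\label{eq:exact}
M(u)=\exp\big\{u'm_1+\tfrac12(p+r)|u|^2\big\}\;\mathbb E_d\exp\big\{s(s+d)(p_*+r_*+W)\big\}.
\end{equation}
Setting one coordinate of $u$ to zero shows that $Y_{1i}\sim N(m_{1i},p+r)$, so $m_1$ and $p+r$ are determined. For fixed $d$, the product $s(s+d)$ takes every nonnegative value. Hence \eqref{eq:exact} determines the moment generating function of the bounded variable $p_*+r_*+W$ on a half-line, and therefore its law under $\Pd_d$. As $d\to+\infty$, both $U$ and $V$ tend to infinity in probability, since $\gamma_\eta\le\tau\le\gamma_\eta+\sigma_g^2$. Thus $W\to0$ in probability. This determines $p_*+r_*$, and then the law of $W$.

For (b) and (c) we record some estimates. From \eqref{eq:Pd},
\begin{equation}
\label{eq:LR}
\frac{d\Pd_d}{d\Pd_0}=\exp\Big\{(V-\nu)\frac d2-\big(\kappa_1+\sigma_g^2-k(U)\big)\frac{d^2}4\Big\}.
\end{equation}
Since $k\le\sigma_g^2$, it follows that for $d>0$ and every $y$,
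\begin{equation}
\label{eq:Vtail}
\Pd_d(V<y)\le\exp\{-\kappa_1d^2/4+(y-\nu)d/2\}.
\end{equation}
Moreover $U$ is Gaussian, so for fixed $x>0$,
\begin{equation}
\label{eq:Utail}
\log\Pd_d(|U|<x)=-\kappa_0d^2/4+(x-\nu)d/2+O(\log d).
\end{equation}

Part (b). For $0<\delta<w$,
\[
\{|U|<k^{-1}(w)\}\subset\{W>w\}\subset\{|U|<k^{-1}(w-\delta)\}\cup\{c_f(V)>\delta\}.
\]
On the last event $V$ is bounded. By \eqref{eq:Vtail} and $\kappa_1>\kappa_0$, its probability is negligible compared with \eqref{eq:Utail}. Applying \eqref{eq:Utail} to the other two events, we find that the lower and upper limits of
\[
\frac2d\Big(\log\Pd_d(W>w)+\frac{\kappa_0d^2}4\Big)+\nu
\]
lie between $k^{-1}(w)$ and $k^{-1}(w-\delta)$. This proves the first assertion, and letting $\delta\downarrow0$ proves the second.

Part (c). If $W>\sigma_g^2+w$, then $c_f(V)>w$, and so $V<c_f^{-1}(w)$. The upper bound follows from \eqref{eq:Vtail}. For the lower bound, fix $0<y<y'<c_f^{-1}(w)$ and $\delta>0$, and consider
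\[
E_d=\{|U|\le e^{-\delta d},\ y\le V\le y'\}.
\]
The density of $\Pd_0$ is continuous and positive, so $\Pd_0(E_d)\ge C e^{-\delta d}$ for some $C>0$ and all $d\ge0$. On $E_d$, Lemma \ref{lem:modulus} gives
\[
0\le\sigma_g^2-k(U)\le\sigma_g^2-k(e^{-\delta d})=o(1/d).
\]
Also $c_f(V)\ge c_f(y')>w$ on $E_d$. Hence $E_d\subset\{W>\sigma_g^2+w\}$ for large $d$, and \eqref{eq:LR} gives
\[
\log\Pd_d(W>\sigma_g^2+w)\ge-\kappa_1d^2/4+(y-\nu)d/2-\delta d-o(d).
\]
Now let $\delta\downarrow0$ and $y\uparrow c_f^{-1}(w)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernels}]
By Proposition \ref{prop:twosite}(a), the two parameters share $\nu$ and all the probabilities $\Pd_d(W>w)$. In particular they share the function
\[
J(w)=\liminf_{d\to+\infty}\big(-4d^{-2}\log\Pd_d(W>w)\big),\qquad w>0.
\]
By parts (b) and (c), $J=\kappa_0$ on $(0,\sigma_g^2)$ and $J=\kappa_1$ on $(\sigma_g^2,\sigma_g^2+\sigma_f^2)$. For $w\ge\sigma_g^2+\sigma_f^2$ we have $J(w)=\infty$. So $\sigma_f^2+\sigma_g^2$ is shared.

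If $c_g$ and $\tilde c_g$ are nonzero, then $\kappa_0=J(0+)$ and $\sigma_g^2=\sup\{w:J(w)=\kappa_0\}$ are shared. If they are both zero, $\sigma_g^2$ is shared trivially. In either case $\sigma_f^2$ is shared too, and so is $\kappa_1$ when $\sigma_f^2>0$.

The terms of order $d$ in (b) and (c) now show that $c_f^{-1}=\tilde c_f^{-1}$, and that $k^{-1}=\tilde k^{-1}$ outside a countable set. Finally, for $c\in\mathcal K$ the value $c(x)$ is the Lebesgue measure of $\{w\in(0,c(0)):c^{-1}(w)>|x|\}$. Hence $c_f=\tilde c_f$ and $k=\tilde k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conditions \eqref{eq:exception} are invariant under \eqref{eq:action}. By Proposition \ref{prop:affine}, we may therefore take $\theta$ and $\tilde\theta$ to be normalized. Suppose that they give the same law to the observations and that \eqref{eq:exception} fails for $\theta$. We show that $\theta=\tilde\theta$.

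\emph{Step 1: the slope and the kernels.} Restrict attention to two sites and the first two times. Since $p-p_*=\kappa_1+\sigma_g^2$, we have
\[
b\sigma_g^2=b\bar p-bp-bp_*,\qquad b\kappa_1=2bp-b\bar p.
\]
By Proposition \ref{prop:growth}, both quantities are shared. As $b$ and $\tilde b$ are nonzero, $c_g=0$ if and only if $\tilde c_g=0$. Corollary \ref{cor:kernels} now gives $c_f=\tilde c_f$ and $k=\tilde k$. We claim that $b=\tilde b$.

If $c_g\neq0$, then $\sigma_g^2=k(0)>0$ is shared, and the claim follows from $b\sigma_g^2=\tilde b\tilde\sigma_g^2$. If $c_f\ne0$, then $\kappa_1>0$ is shared by Corollary \ref{cor:kernels}, and the claim follows from $b\kappa_1=\tilde b\tilde\kappa_1$. Otherwise both models are linear, and either $T\ge3$ or $\mu_i\ne\mu_j$ for some $i,j$. In these two cases, respectively,
\[
b=\frac{\operatorname{Cov}(Y_{11},Y_{31})}{\operatorname{Cov}(Y_{11},Y_{21})}
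\qquad\text{or}\qquad
b=\frac{EY_{2i}-EY_{2j}}{EY_{1i}-EY_{1j}},
\]
with a nonzero denominator, and the same formula holds for $\tilde b$. This proves the claim. Since $c_g(x)=k(bx)$, we also get $c_g=\tilde c_g$.

\emph{Step 2: the spatial covariances.} Take any pair of sites. Now that $b$ is shared, the first three quantities in \eqref{eq:seven} give $p,r,q$, and the next three give $\bar p,\bar r,\bar q$. As $\sigma_f^2$ and $\sigma_g^2$ are shared, so are $p_*,r_*,q_*$. Letting the pair vary, we see that $P,Q,R$ are shared, and with them
\[
\Sigma_\epsilon=R-\sigma_f^2\Id,\qquad\Sigma_\eta=Q-\sigma_g^2\Id,\qquad\Sigma_0=(P-Q)/b^2.
\]

\emph{Step 3: the intercept and the initial mean.} The vector $EY_1=a\one+b\mu$ is shared. With $\Delta=\tilde a-a$, this means that $\tilde\mu=\mu-(\Delta/b)\one$. Suppose that $\Delta\ne0$. Exchanging the two parameters if necessary, we may assume that $\Delta<0$.

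Restrict again to $n=T=2$. By Steps 1 and 2, the two models have the same matrix $H(x)$ and the same conditional law of $Y$ given $X$. Their residuals are related by $\tilde z=z-\Delta\omega$, where $\omega=(-b^{-1}\one,\one,\one)$. So the ratio $\ell(x)=\phi(\tilde z;H)/\phi(z;H)$ of their state densities satisfies
\[
\log\ell=\Delta\,\omega'H^{-1}z-\tfrac12\Delta^2\omega'H^{-1}\omega.
\]
Take $u=(1,0;-\delta,0)$ with $\delta>0$ and $|b|\delta\le1/2$. The computation in Lemma \ref{lem:mgf} gives
\[
\frac{\tilde M(\rho u)}{M(\rho u)}=\int\ell\,d\Pi_\rho,\qquad
\Pi_\rho(dx)=\frac{e^{\rho^2S_u(x)}\phi(z-\rho Hv;H)}{\Psi(\rho u)}\,dx,
\]
where $\Pi_\rho$ is a probability measure. Since $v_0=bv_1$, we have $\omega'v=\one'v_2=-\delta$. Therefore, uniformly in $x$,
\[
\log\ell=\rho\delta|\Delta|+\Delta\,\omega'H^{-1}(z-\rho Hv)+O(1).
\]
Let $\zeta=\delta/(2L|\omega|)$ and $F_\rho=\{x:|z-\rho Hv|<\zeta\rho\}$. On $F_\rho$ we have $\log\ell\ge\rho\delta|\Delta|/2-O(1)$. For this $u$ we know that $S_u\le0$, and \eqref{eq:free} gives $\Psi(\rho u)\ge e^{-o(\rho^2)}$. Hence $\Pi_\rho(F_\rho)\to1$ by \eqref{eq:poly}. It follows that $\tilde M(\rho u)/M(\rho u)\to\infty$, which contradicts $\tilde M=M$. So $\Delta=0$, and $\theta=\tilde\theta$.

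\emph{The exceptional case.} Suppose that \eqref{eq:exception} holds. Then $(Y_1,Y_2)$ is Gaussian, with means $m\one$ and $(a+bm)\one$ for some $m\in\R$, and with covariance blocks
\[
C_{11}=P+R,\qquad C_{12}=bP,\qquad C_{22}=b^2P+Q+R.
\]
For $\tilde b$ close to $b$, put
\[
\tilde P=C_{12}/\tilde b,\qquad\tilde\Sigma_\epsilon=C_{11}-\tilde P,\qquad
\tilde\Sigma_\eta=C_{22}-\tilde b^2\tilde P-\tilde\Sigma_\epsilon,\qquad\tilde\Sigma_0=(\tilde P-\tilde\Sigma_\eta)/\tilde b^2,
\]
and let $\tilde a=a+(b-\tilde b)m$ and $\tilde\mu=\tilde b^{-1}(m-\tilde a)\one$. The matrices have constant diagonals, and they are positive definite by continuity. With zero kernels, these values define a normalized parameter with the same means and covariances as $\theta$. It differs from $\theta$ when $\tilde b\neq b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Suppose that the laws agree. For each pair of sites, Proposition \ref{prop:twosite}(a) and Corollary \ref{cor:kernels} show that $m_1$, $p+r$, $p_*+r_*$, $c_f$, $k$, $\kappa_0$ and $\kappa_1$ are shared. All the quantities \eqref{eq:list} are then shared, because
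\begin{gather*}
b^2\gamma_0=\kappa_0,\qquad\gamma_\eta=\kappa_1-\kappa_0,\qquad
\gamma_\epsilon=(p+r)-(p_*+r_*)-\kappa_1-\sigma_f^2-\sigma_g^2,\\
b^2\sigma_0^2+\sigma_\eta^2+\sigma_\epsilon^2=p+r-\sigma_f^2-\sigma_g^2.
\end{gather*}

Conversely, the quantities \eqref{eq:list} determine $m_1$ and
\[
P+R=(b^2\sigma_0^2+\sigma_\eta^2+\sigma_\epsilon^2)\one\one'-b^2\Gamma_0-\Gamma_\eta-\Gamma_\epsilon+(\sigma_f^2+\sigma_g^2)\Id,
\]
and hence the first factor in \eqref{eq:mgf}. The factor $\Psi(u)$ is the expectation of $e^{S_u}$ under \eqref{eq:tilted}. Here $S_u$ is a function, specified by $k$ and $c_f$, of the differences between the coordinates of $bx_0$ and of those between the coordinates of $x_1$.

The law of the differences between the coordinates of a $N(y+\Sigma u,\Sigma)$ vector is unchanged when a multiple of $\one$ is added to $y$, or a multiple of $\one\one'$ to $\Sigma$. Apply this first to $bx_0\sim N(b\mu+b^2\Sigma_0u,b^2\Sigma_0)$. Then apply it to $x_1$ given $x_0$, where
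\[
K(x_0)=\sigma_\eta^2\one\one'-\Gamma_\eta+\big(k(bx_{0i}-bx_{0j})\big)_{i,j}.
\]
It follows that the joint law of all the differences depends only on $u$, $m_1$, $b^2\Gamma_0$, $\Gamma_\eta$ and $k$. So \eqref{eq:list} determines $M$, and therefore the law of $Y_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:se}]
The squared exponential model is invariant under \eqref{eq:action}, which multiplies $\sigma_0^2,\sigma_\eta^2,\sigma_g^2$ by $\alpha^2$, divides $\lambda_f,\lambda_g$ by $\alpha^2$, and preserves the other variances and $\lambda$'s. When $n\ge2$, each kernel and each covariance matrix determines its pair $(\sigma^2,\lambda)$.

Part (a). By Theorem \ref{thm:main}, two parameters with the same law are related by some $(\alpha,h)$. Fixing $\beta_{1f}$ forces $\alpha=1$, and so does fixing its sign together with one of $\sigma_0^2,\lambda_f,\lambda_g$. Fixing $\beta_{0f}$ then forces $h=0$.

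Part (b). If $n=1$, the law does not involve $\lambda_\epsilon$. If $n\ge2$ and $T=1$, pass to the normalized parameter and replace $(a,\mu)$ by $(a+bh,\mu-h\one)$ with $h\ne0$. The law is unchanged by Theorem \ref{thm:one}. Undoing the normalization gives a different parameter with the original $\beta_{0f}$ and $\beta_{1f}$.

Part (c). The changes with $\alpha=\pm1$ and arbitrary $h$ preserve $\sigma_0^2,\lambda_0,\lambda_f,\lambda_g$. Each of them, other than the identity, alters $(\beta_{0f},\beta_{1f})$.

Part (d). A nonconstant $\mu$ requires $n\ge2$. As $\beta_{0f}$ and $\beta_{1f}$ are fixed, the normalized values of $\mu$, $\sigma_0^2$ and $\sigma_\eta^2$ are known. The first entry of \eqref{eq:list} then gives $b=\beta_{1g}$ and $a=\beta_{1f}\beta_{0g}+(1-b)\beta_{0f}$, and hence $\beta_{0g}$. The last entry gives $\sigma_\epsilon^2$, after which $\Gamma_\epsilon$ gives $\lambda_\epsilon$.
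\end{proof}

\end{document}
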